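# How many predictors can the Gaussian process limit of BART handle?

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many trees, Bayesian Additive Regression Trees (BART) becomes Gaussian process (GP) regression. I determine how the cost and the accuracy of this regression depend on the number $p$ of predictors, when $p$ is a power of $\log n$ and the noise level and the tree prior parameters $0<\alpha<1$, $\beta>0$ are fixed. There are two thresholds.

The first is computational. For $p\le(\log n)^{1+o(1)}$, posterior means and draws under the exact BART kernel can be computed to any inverse polynomial accuracy in time $n^{1+o(1)}$, on every design. With $(\log n)^c$ predictors, $c>1$, the Strong Exponential Time Hypothesis rules out time $n^{2-\delta}$ for the posterior mean at a sufficiently fine inverse polynomial accuracy.

The second is statistical and unconditional. Up to $p=(\log n)^{1+\beta}$, for every i.i.d. design and every splitting grid fixed in advance, the Bayes risk is at most $n^{-1/2+o(1)}$, as with a single predictor. The minimax risk over the unit ball of the kernel's Hilbert space is at most $n^{-2/3+o(1)}$. For larger powers of $\log n$ I find the exact, strictly worse, exponents. On a fine uniform design with equal axis weights, no estimator improves on any of these exponents.

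Both upper bounds come from one explicit sparse expansion of the kernel. The results are asymptotic, and the algorithm does not compute the log-determinant in the likelihood.

## 1 Introduction

**BART and its limit.** BART (Chipman, George and McCulloch 2010) puts a prior on a regression function by adding independent random trees. As the number of trees grows, the prior tends to a GP (Linero 2017). Petrillo (2024) derived the exact kernel of this GP, approximated it with trees of bounded depth, and found the tuned GP competitive with BART. He names poor scaling in the sample size $n$ and in the number of predictors $p$ as a main drawback: his method spends $O(n^2p)$ operations just to fill the covariance matrix. I ask how far the scaling can be improved, in running time and in statistical error.

**Earlier work on the error.** The closest result is by McCartan and Huang (2026). They study a variant of BART with symmetric trees, for fixed $p$ and a design density bounded above and below. They identify its reproducing kernel Hilbert space (RKHS) as a mixed Sobolev space, and attain the squared error $n^{-2/3}(\log n)^{2(p-1)/3}$ with random tree features. The dimension enters only through the logarithm. That factor becomes a power of $n$ when $p$ is about $\log n/\log\log n$, so their result does not say what happens as $p$ grows. Rates in growing dimension are known for smooth inner product kernels with $n$ polynomial in $p$ (e.g., Lu et al. 2023), which is a different regime.

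**Earlier work on the cost.** Backurs, Indyk and Schmidt (2017) proved conditional quadratic lower bounds for Gaussian kernel regression, with vanishing bandwidth, no noise term and accuracy $\exp(-\omega(\log^2n))$. For Gaussian kernel sums in dimension $\Theta(\log n)$, Aggarwal and Alman (2022) located the diameter at which almost linear time stops being possible; see also Alman and Guan (2024). Their algorithm uses the smoothness of the kernel. Fast sums for the $\ell_1$ Laplace kernel in fixed dimension use its product form (Langrené and Warin 2021). The BART kernel is neither smooth nor a product, and it is not stationary.

**Summary of the results.** Section 2 expands the exact kernel of standard BART in explicit features, few of which are nonzero at any point. Section 3 derives the computational threshold and Section 4 the statistical one. For $p=(\log n)^{c+o(1)}$ and fixed noise, the worst-case behavior is as follows, up to factors $n^{o(1)}$.

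| | Time, at inverse polynomial accuracy | Bayes risk | Minimax risk on the RKHS ball |
|---|---|---|---|
| $c\le1$ | $n$ | $n^{-1/2}$ | $n^{-2/3}$ |
| $1<c\le1+\beta$ | no $n^{2-\delta}$, under SETH | $n^{-1/2}$ | $n^{-2/3}$ |
| $c>1+\beta$ | no $n^{2-\delta}$, under SETH | $n^{-\beta/(\beta+c-1)}$ | $n^{-(\beta+c-1)/(\beta+2c-2)}$ |

SETH is the Strong Exponential Time Hypothesis. The accuracy needed for the time lower bound depends on $c$ and $\delta$. With the default $\beta=2$, the two thresholds are $\log n$ and $\log^3n$ predictors. All proofs are in Appendix A.

## 2 Theory

### 2.1 The BART prior

Axis $i$ has $N_i\ge1$ cutpoints and a weight $w_i>0$. I identify a point with its cell in this grid.

A tree is grown from the root. A node at depth $d$ whose box contains a cutpoint is split with probability
$$P_d=\frac{\alpha}{(1+d)^\beta}.$$
The axis is drawn with probability proportional to $w_i$, among those that still have a cutpoint in the box. The cutpoint is uniform among those available. Throughout, $0<\alpha<1$ and $\beta>0$ are fixed, and constants may depend on them. I write
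$$Q_d=P_0\cdots P_{d-1}=\frac{\alpha^d}{(d!)^\beta}.$$

Leaves carry independent Normal values. With prior mean zero and variance one, the covariance is
$$k(x,x')=P(x\text{ and }x'\text{ fall in the same leaf}),$$
whatever the number of trees. This is the kernel in Theorem 1 of Petrillo (2024).

### 2.2 Gaussian process regression

The model is $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, with $f\sim\mathcal{GP}(0,k)$ and independent errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Let $K$ be the kernel matrix of the training points $X$, and $A=K+\sigma^2I$. The posterior mean at $x$ is $k(x,X)A^{-1}y$. The log marginal likelihood is
$$-\tfrac12y^\top A^{-1}y-\tfrac12\log\det(2\pi A).$$

### 2.3 A sparse expansion of the BART kernel

**Theorem 1.** *For every grid and all weights there is a countable family of functions $\phi_F$ such that*
$$k(x,x')=\sum_F\phi_F(x)\phi_F(x'),$$
*with the following properties.*

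1. *For small $\zeta>0$ there are integers $D=O\big(\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\big)$ and $L=O(\log(1/\zeta))$, and a subfamily $\mathcal F$, such that $\sum_{F\notin\mathcal F}\phi_F(x)^2\le\zeta$ at every $x$. At every $x$, at most*
$$s=8^D\binom{p+D}{D}\binom{L+6D}{6D}$$
*members of $\mathcal F$ are nonzero. For rational parameters they can be listed and evaluated in time $2^Ds$ times a polynomial in $p$, $D$, $L$, the number of output bits, and the bit lengths of the $N_i$ and $w_i$.*

2. *For $1/2<\tau<1$ and every probability distribution $\mu$ on the grid,*
$$S_\tau:=\sum_F\|\phi_F\|_{L^2(\mu)}^{2\tau}\le\exp\big(C_\tau\,p^{(1-\tau)/(1-\tau+\beta\tau)}\big).$$

*The constants do not depend on $p$, the grid, the weights or $\mu$.*

*Proof.* See Section A.1.

The obstacle to such an expansion is that the two ends of a leaf's interval are dependent. Each cut has probability $1/(a+b)$, where $a$ and $b$ count the cutpoints on the two sides of a reference cell. I expand this fraction in a series of *nonnegative* products. Given the term of the series, the ends are independent, and a Haar expansion applies to each.

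Several ingredients are borrowed. Geometric series on dyadic regions come from the fast multipole method (Greengard and Rokhlin 1987), and truncation by total level comes from Smolyak (1963). Controlling the dimension through the summability of weights follows Sloan and Woźniakowski (1998) and Cohen, DeVore and Schwab (2010).

## 3 Computation with the BART kernel

In this section $\alpha$ and $\beta$ are rational, and the machine is a randomized word RAM. An input has $n$ training points and $n$ test points. Grid sizes, weights, responses and $\sigma^2>0$ are rationals of $O(\log n)$ bits. The grid may depend on the data.

### 3.1 Almost linear time

**Theorem 2.** *Let $p\le(\log n)^{1+o(1)}$ and fix $C>0$. In time $(1+\sigma^{-2})\,n^{1+o(1)}$ one can compute:*

- *the posterior mean at all test points;*
- *the quadratic form $y^\top A^{-1}y$;*
- *a joint posterior draw of $f$ at all training and test points.*

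*With probability at least $1-n^{-C}$, every output is within $n^{-C}$ of its exact value. For the draw, this holds under a coupling with an exact draw.*

*Proof.* See Section A.2.

The algorithm is randomized coordinate descent (Leventhal and Lewis 2010) on the features of Theorem 1. It never forms the covariance matrix.

### 3.2 Quadratic time beyond logarithmically many predictors

SETH states that for every $\delta>0$ there is a $q$ such that no randomized algorithm solves $q$-SAT on $v$ variables in time $O(2^{(1-\delta)v})$. I use it only through the following consequence (Impagliazzo, Paturi and Zane 2001; Williams 2005).

> **(OV)** For every $\delta>0$ there is a $\kappa$ such that no randomized algorithm decides, in time $O(\nu^{2-\delta})$, whether two sets of $\nu$ vectors in $\{0,1\}^{\lceil\kappa\log\nu\rceil}$ contain an orthogonal pair, one vector from each set.

**Theorem 3.** *Assume (OV). For every $c>1$ and $\delta>0$ there is an integer $C$ such that none of the following can be computed in time $O(n^{2-\delta})$ with success probability $2/3$:*

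1. *the posterior mean at the test points within $n^{-C}$, when $\sigma=1$;*
2. *the quadratic form $y^\top A^{-1}y$, or the log marginal likelihood, within $n^{-C}$, when $\sigma=1$;*
3. *the posterior mean at the test points within $1/3$, when $\sigma^2=n^{-C}$.*

*This holds already for at most $(\log n)^c$ binary predictors, equal weights, and responses in $\{-1,0,1\}$.*

*Proof.* See Section A.3.

The construction makes the response vector an exact eigenvector of $K$. The linear system is then trivial, and each prediction is a positively weighted count of orthogonal vectors.

The order of the quantifiers matters. At fixed accuracy $n^{-C}$ and fixed noise, the algorithm of Theorem 2 takes time $n^{1+O(c-1)+o(1)}$ with $(\log n)^c$ predictors. So in parts 1 and 2, for the quadratic form and the posterior mean, $C$ must grow as $c$ decreases to $1$.

## 4 Statistical accuracy of GP regression with the BART kernel

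Now fix $\sigma>0$, choose the grid before seeing the data, and let $x_1,\dots,x_n$ be i.i.d. from $\mu$. I consider two risks for the loss $\|\hat f-f\|^2_{L^2(\mu)}$.

- $R_n^{\rm Bayes}$ is the least expected loss when $f\sim\mathcal{GP}(0,k)$.
- $R_n^{\max}$ is the minimax expected loss when $f$ ranges over the unit ball of the RKHS of $k$.

Both infima run over all estimators. The grid, the weights and $\mu$ may change with $n$.

**Theorem 4.** *Let $p=(\log n)^{c+o(1)}$ with $c\ge0$, and set*
$$\tau_*=\begin{cases}1/2,&c\le1+\beta,\\[2pt]\dfrac{c-1}{\beta+c-1},&c>1+\beta.\end{cases}$$

1. *For every grid, all weights and every $\mu$,*
$$R_n^{\rm Bayes}\le n^{-(1-\tau_*)+o(1)},\qquad R_n^{\max}\le n^{-1/(1+\tau_*)+o(1)}.$$
*The GP posterior mean attains the first bound. It attains the second after the prior variance is rescaled.*

2. *Both bounds are equalities if the weights are equal, every axis has the same number $N\ge n$ of cutpoints, and $\mu$ is uniform on the cells.*

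*Proof.* See Section A.4.

Here is an informal reason for the threshold. At depth $d=t\log n/\log\log n$ there are about $n^{(c-1)t}$ sets of $d$ predictors, and they share a prior variance of about $n^{-\beta t}$. A Brownian component of variance $v\ge1/n$ contributes about $\sqrt{v/n}$ to the Bayes risk. Depth $d$ then contributes $n^{-1/2}n^{(c-1-\beta)t/2}$, so deep interactions take over when $c>1+\beta$.

Part 2 covers every estimator, including BART with finitely many trees and GPs with tuned hyperparameters. Part 1 needs no condition on the design, so the predictors may be arbitrarily dependent.

## 5 Conclusions

**Results.** At fixed noise and inverse polynomial accuracy, the GP limit of BART can be fitted in almost linear time up to about $\log n$ predictors. Under SETH, this range cannot be extended to any larger power of $\log n$. The GP keeps the error exponents of a one-predictor problem up to about $(\log n)^{1+\beta}$ predictors, and on the uniform design no further.

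**Limitations.** The factors $n^{o(1)}$ are large, and I do not claim that the algorithm is practical as written. For fixed $p$, the rates of McCartan and Huang have explicit logarithmic factors, while mine do not. All four theorems concern the exact kernel, not the bounded-depth approximation implemented by Petrillo.

**Extensions.** Two questions remain. Can $\log\det A$ be computed in almost linear time below the first threshold? Above it, how fast can the posterior mean be computed when both the noise and the required accuracy are constant?

## Appendix A Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Paths

Number the cells of an axis $1,\dots,N+1$. An interval of cells $I=[u,v]$ contains $|I|=v-u$ cutpoints. A *chain* of length $j$ is a sequence
$$[1,N+1]=I_0\supsetneq I_1\supsetneq\dots\supsetneq I_j$$
in which each step moves exactly one endpoint.

A path from the root of a tree consists of one chain per axis, with lengths $\mathbf j=(j_1,\dots,j_p)$, and an interleaving of their steps. Its depth is $d=\sum_ij_i$. Axis $i$ is *active* if $j_i\ge1$.

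The probability that the tree contains the path and ends it with a leaf is a product of four factors:

- $Q_d$;
- $1-P_d$, or $1$ if the final box is a single cell;
- the product over steps of $w_i/W$, where $W$ is the total weight of the axes that still have a cutpoint;
- the product over steps of $1/|I_{i,t}|$.

An axis can run out of cutpoints only at the last step of its chain. Hence the product of the first three factors, summed over interleavings, depends only on $\mathbf j$ and on the set $e$ of axes whose last interval is a single cell. Call it $\pi(\mathbf j,e)$. Then
$$k(x,x')=\sum_{\text{chains}}\pi(\mathbf j,e)\prod_{i=1}^p\Big(\mathbf 1\{x_i,x_i'\in I_{i,j_i}\}\prod_{t<j_i}\frac1{|I_{i,t}|}\Big).\tag{1}$$

#### A.1.2 Labels

Consider one active axis. Let $z$ be the element of $I_j$ divisible by the highest power of two, say $2^h$. It is unique, because between two odd multiples of $2^h$ there is an even one. Write $I_t=[z-a_t,z+b_t]$. For a given odd multiple $z$ of $2^h$, being this element is equivalent to $0\le a_j,b_j<2^h$.

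Let $\eta_t$ be the least integer $\eta\ge0$ with $\max(a_t,b_t)\le2^\eta$, except that $\eta_t=-1$ if $a_t=b_t=0$. Put $H_t=2^{\eta_t}$, and let the bit $\xi_t$ record whether $a_t>H_t/2$. Fixing $(\eta_t,\xi_t)$ restricts $(a_t,b_t)$ to a product of two intervals.

For $t<j$ we have $|I_t|=a_t+b_t>H_t/2$, and
$$\frac1{a_t+b_t}=\sum_{r,r'\ge0}\binom{r+r'}{r}\frac{(H_t-a_t)^r(H_t-b_t)^{r'}}{(2H_t)^{r+r'+1}}.\tag{2}$$
All terms are nonnegative. After normalization they give $r+r'$ a geometric distribution with ratio $1-(a_t+b_t)/(2H_t)<3/4$.

Substitute (2) in (1), using exponents $r_t,r_t'$ at step $t$. The *label* $\Lambda$ of a term records $\mathbf j$ and, for each active axis:

- the cell $z$;
- all the $\eta_t$ and $\xi_t$;
- which endpoint moves at each step;
- all the $r_t$ and $r_t'$.

The label determines $e$. The weight of a term is its coefficient in front of the indicators. Given the label, this weight, including all its constraints, is a constant times a product over active axes of a function of $(a_t)_t$ and a function of $(b_t)_t$.

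Let $M_\Lambda$ be the total weight of the terms with label $\Lambda$, and discard labels with $M_\Lambda=0$. Under the normalized weights $P_\Lambda$, the final values $a_j,b_j$ of all active axes are therefore independent. Thus
$$k(x,x')=\sum_\Lambda M_\Lambda\prod_{i\text{ active}}P_\Lambda(x_i,x_i'\in I_{i,j_i}).\tag{3}$$

#### A.1.3 Features

Fix a label and an active axis, and let $U(x)=P_\Lambda(x\in I_j)$. Realize $a_j$ and $b_j$ as nonincreasing functions of independent uniform variables $\omega_-,\omega_+$. Almost surely, $\mathbf 1\{x\in I_j\}$ equals $\mathbf 1\{\omega_-\le U(x)\}$ for $x\le z$, and $\mathbf 1\{\omega_+\le U(x)\}$ for $x>z$.

Expand these indicators in the orthonormal system made of the constant and the Haar functions of $\omega_-$ and of $\omega_+$. The constant has level $0$. A Haar function supported on an interval of length $2^{1-l}$ has level $l\ge1$. There are $2^l$ functions of level $l$.

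At a given $x$, at most one coefficient per level is nonzero. It is $U(x)$ at level $0$, and $2^{(l-1)/2}\operatorname{dist}(U(x),2^{1-l}\mathbb Z)$ at level $l\ge1$. In both cases its square is at most $2^{-l}$.

A *feature* $F$ is a label together with one function of this system for each active axis. Let $\phi_F(x)$ be $\sqrt{M_\Lambda}$ times the product of the corresponding coefficients. Parseval's identity and (3) give $k(x,x')=\sum_F\phi_F(x)\phi_F(x')$.

On each active axis put $g=\lceil\log_2(N+1)\rceil$ and consider the nonnegative integers
$$g-h,\quad l,\quad g-\eta_0,\quad\eta_t-\eta_{t+1},\quad r_t,\quad r_t'\qquad(t<j).\tag{4}$$
The *type* of $F$ consists of $\mathbf j$, these integers, the bits $\xi_t$ and the directions of the steps. Each active axis contributes $3j+3\le6j$ integers and $2j+1\le3j$ bits. Let $|F|$ be the sum of all the integers (4). Let $\operatorname{res}F$ be the sum of $g-h+l$ over the active axes. Two facts follow.

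**(a)** At a given $x$, at most one feature of each type is nonzero. Indeed, at most one odd multiple $z$ of $2^h$ satisfies $|x-z|<2^h$, and at most one coefficient of level $l$ is nonzero.

**(b)** Each type contains at most $2^{\operatorname{res}F}$ features. Indeed, each active axis offers at most $2^{g-h}$ choices of $z$ and $2^l$ functions of level $l$.

#### A.1.4 A moment bound

**Lemma 1.** *For $0\le\gamma<1$ there are $\theta>1$ and $C$ such that, for all $x$ and $d$,*
$$\sum_{F\text{ of depth }d}2^{\gamma\operatorname{res}F}\,\theta^{|F|}\,\phi_F(x)^2\le C^dQ_d.$$

*Proof.* Choose $1<\theta\le8/7$ with $\gamma'=\gamma+2\log_2\theta<1$. Take any term with label $\Lambda$, and let $V$ be the fraction of all cells that lie in its final box.

On an active axis whose final interval has $m$ cells, we have $m<2^{h+1}$, $m\le2^{\eta_j+2}$ and $2^g<2(N+1)$. So both $2^{g-h}$ and $2^{g-\eta_j}$ are at most $8(N+1)/m$. The integers in (4) involving $\eta$ add up to $g-\eta_j$. Therefore every feature with label $\Lambda$ satisfies
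$$2^{\gamma\operatorname{res}F}\theta^{|F|}\le8^d\,V^{-\gamma'}\,\theta^{\sum(r_t+r_t')}\,2^{\gamma'\sum l}.$$

Write $M_\Lambda$ as the sum of the weights of its terms, and sum in three stages.

*Levels.* The squared coefficients are at most $2^{-l}$. Summing over levels costs a factor at most $(1-2^{\gamma'-1})^{-1}$ per active axis.

*Exponents.* A geometric variable with ratio at most $3/4$ satisfies $E\,\theta^{r+r'}\le7/4$. Summing over exponents costs a factor at most $(7/4)^d$.

*Chains.* What remains is the prior expectation of $\sum V^{-\gamma'}$ over the leaves at depth $d$. Split a node on an axis where it has $M$ cutpoints. The expected sum of $V^{-\gamma'}$ over its two children is the parent's value times
$$\frac2M\sum_{m=1}^M\Big(\frac{M+1}m\Big)^{\gamma'}\le\frac4{1-\gamma'}.$$
By induction, the expected sum over all nodes at depth $d$ is at most $Q_d\,(4/(1-\gamma'))^d$. ∎

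#### A.1.5 Property 1

Let $\mathcal F$ contain the features of depth at most $D$ with $|F|\le L$. Lemma 1 with $\gamma=0$ gives
$$\sum_{F\notin\mathcal F}\phi_F(x)^2\le\sum_{d>D}C^dQ_d+\theta^{-L}\sum_{d\ge0}C^dQ_d.$$
Since $Q_d=\alpha^d/(d!)^\beta$, this is at most $\zeta$ for $D$ and $L$ of the stated orders.

There are $\binom{p+D}D$ choices of $\mathbf j$, at most $8^D$ choices of bits, and at most $\binom{L+6D}{6D}$ choices of integers. Fact (a) gives the bound $s$.

To evaluate the features at $x$, enumerate the types. A type and $x$ determine the only label that can contribute.

The number $\pi(\mathbf j,e)$ is computed by dynamic programming over the number of steps already taken on each axis. There are $\prod_i(j_i+1)\le2^D$ states, and all summands are positive.

The other factors of $M_\Lambda$ are explicit constants and iterated sums of $\prod_t(H_t-a_t)^{r_t}$, or of its analogue in $b$. The sums run over monotone integer sequences with interval constraints. The value $U(x)$ is a ratio of two such sums. Sum from $a_j$ back to $a_0$. Each partial result is a piecewise polynomial with $O(D)$ pieces and degree at most $L+D$. Exact rational arithmetic therefore takes time polynomial in $D$, $L$ and $\log N$.

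#### A.1.6 Property 2

Put $\gamma=(1-\tau)/\tau<1$, and let $\Omega_F=2^{\gamma\operatorname{res}F}\theta^{|F|}$ with $\theta$ from Lemma 1. Then $\Omega_F^{-1/\gamma}\le2^{-\operatorname{res}F}\theta^{-|F|}$. By fact (b),
$$\sum_{F\text{ of depth }d}\Omega_F^{-1/\gamma}\le\binom{p+d}d\,8^d\,(1-1/\theta)^{-6d}.$$
Integrate Lemma 1 against $\mu$ and apply Hölder's inequality:
$$\sum_{F\text{ of depth }d}\|\phi_F\|^{2\tau}\le\Big(\sum\Omega_F\|\phi_F\|^2\Big)^\tau\Big(\sum\Omega_F^{-1/\gamma}\Big)^{1-\tau}\le C_1^d\,Q_d^\tau\binom{p+d}d^{1-\tau}.$$
Since $\binom{p+d}d\le(2p)^d/d!+(2e)^d$, we obtain
$$S_\tau\le\sum_d\frac{(C_2p^{1-\tau})^d}{(d!)^{1-\tau+\beta\tau}}+\sum_d\frac{C_2^d}{(d!)^{\beta\tau}}.$$
For $u,\kappa>0$ we have $u^d/(d!)^\kappa\le2^{-d}\exp(\kappa(2u)^{1/\kappa})$. Applying this to both series proves property 2. ∎

### A.2 Proof of Theorem 2

**Features.** Apply Theorem 1 with $\zeta=n^{-C'}$, for a large constant $C'$. We may take $D=\Theta(\log n/\log\log n)$ and $L=O(\log n)$. The inequality $\binom ab\le(ea/b)^b$ gives
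$$\log s=O\Big(D\log\Big(2+\frac pD\Big)+D\log\log\log n\Big).$$
This is $o(\log n)$ when $p\le(\log n)^{1+o(1)}$. For $p=(\log n)^c$ with $c>1$, it is $O(c-1)\log n+o(\log n)$.

Compute the truncated feature vector $\tilde\phi(x)$ at all $2n$ points, rounding toward zero to $O(\log n)$ bits. Then $\|\tilde\phi(x)\|\le1$. By Cauchy–Schwarz,
$$|k(x,x')-\tilde\phi(x)^\top\tilde\phi(x')|\le2\zeta.$$
Let $\Phi$ have rows $\tilde\phi(x_i)^\top$, and put $\tilde A=\Phi\Phi^\top+\sigma^2I$. Then $\|\tilde A^{-1}-A^{-1}\|\le2n\zeta/\sigma^4$.

**Linear systems.** To solve $\tilde Av=b$, start from $v=0$ and store $u=\Phi^\top v$ in a balanced search tree. At each step, draw $i$ uniformly and compute the residual
$$r_i=b_i-\tilde\phi(x_i)^\top u-\sigma^2v_i.$$
Add $r_i/(1+\sigma^2)$ to $v_i$ and update $u$. A step costs $s\cdot\operatorname{polylog}n$.

Let $\Delta=v-\tilde A^{-1}b$, so that $r=-\tilde A\Delta$. Since $\tilde A_{ii}\le1+\sigma^2$, the step lowers $\Delta^\top\tilde A\Delta$ by at least $r_i^2/(1+\sigma^2)$. Moreover,
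$$E\,r_i^2=\frac{\|\tilde A\Delta\|^2}n\ge\frac{\sigma^2}n\,\Delta^\top\tilde A\Delta.$$
So $E\,\Delta^\top\tilde A\Delta$ contracts by a factor $1-1/(n(1+\sigma^{-2}))$ per step. For polynomially bounded $b$, it falls below any prescribed power of $1/n$ after $O(n(1+\sigma^{-2})\log n)$ steps.

Round each increment to $O(\log n)$ bits, and keep $u=\Phi^\top v$ exactly. By Minkowski's inequality, each rounding adds at most an arbitrarily small power of $1/n$ to $(E\,\Delta^\top\tilde A\Delta)^{1/2}$. Markov's inequality gives the stated probability.

**Outputs.** For $b=y$, return $\tilde\phi(x)^\top u$ and $y^\top v$.

For the draw, let $f_0=\sum_Fg_F\phi_F$ with independent standard Normal $g_F$, and let $\varepsilon\sim\mathcal N(0,\sigma^2I)$. By Matheron's rule,
$$f_0(x)+k(x,X)A^{-1}\big(y-f_0(X)-\varepsilon\big)$$
is an exact posterior draw. Generate, to $O(\log n)$ bits, only $\varepsilon$ and the $g_F$ that occur in the truncated vectors. Truncation changes each $f_0(x)$ by a centered Normal variable of variance at most $\zeta$. One more linear system completes the draw.

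With the required probability, all errors are amplified by at most a fixed power of $n$. A large enough $C'$ finishes the proof. ∎

### A.3 Proof of Theorem 3

#### A.3.1 The kernel on binary predictors

Follow $x\in\{0,1\}^p$ down the tree, and let $S$ be the set of axes used. Its law does not depend on $x$. We have $P(|S|=t)=Q_t(1-P_t)$ for $t<p$, and $P(|S|=p)=Q_p$. Given its size, $S$ is uniform. The kernel is
$$k(x,x')=P(x_S=x'_S).$$

Fix $d$ disjoint ordered pairs of coordinates. For $s\in\{\pm1\}^d$, let $x^s$ be $(1,0)$ on pair $j$ if $s_j=1$, $(0,1)$ on pair $j$ if $s_j=-1$, and zero outside the pairs. Write $\chi(s)=\prod_js_j$.

**Lemma 2.** *Let $T(z)=\sum_s\chi(s)k(x^s,z)$. If $z$ is constant on one of the pairs, then $T(z)=0$. Otherwise $z$ agrees on the pairs with some $x^{s'}$, and*
$$T(z)=\chi(s')\,P(S\text{ meets every pair, and }z=0\text{ on the part of }S\text{ outside the pairs}).$$

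*Proof.* In the first case, swapping the two coordinates of that pair preserves $z$ and $k$, and changes the sign of $\chi$.

In the second case, fix $S$. The sum $\sum_s\chi(s)\mathbf 1\{x^s_S=z_S\}$ factorizes. The coordinates outside the pairs give the stated indicator. Pair $j$ gives $0$ if $S$ misses it, and $s_j'$ otherwise. ∎

Let $\lambda$ be the probability that $S$ meets every pair. Let $\lambda_0$ be the probability that it does so with $|S|=d$, in which case it contains nothing outside the pairs. The probability in Lemma 2 lies in $[\lambda_0,\lambda]$, and
$$\lambda_0=\frac{2^dQ_d(1-P_d)}{\binom pd}.$$
A union bound over the $2^d$ ways to choose one coordinate per pair gives
$$\lambda\le\frac{2^d}{\binom pd}\sum_{t\ge d}P(|S|=t)\binom td\le\frac{2^dQ_d}{\binom pd}\sum_{u\ge0}\alpha^u\binom{d+u}d=\frac{2^dQ_d}{\binom pd}(1-\alpha)^{-d-1}.$$
Consequently,
$$\lambda_0\ge(1-\alpha)^{d+2}\lambda,\qquad\lambda\ge(1-\alpha)\,\alpha^d(d!)^{-\beta}p^{-d}.\tag{5}$$

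#### A.3.2 The instance

We may assume $\delta<1$. Take $\kappa$ from (OV) for $\delta/2$, and let $\mathcal A,\mathcal B$ be an instance with $\nu$ vectors in each set. Logarithms here have base two.

Append $E=\lceil\log\nu/\sqrt{\log\log\nu}\rceil$ coordinates. Set them to zero in $\mathcal B$, and replace each vector of $\mathcal A$ by its $2^E$ extensions. Each $b\in\mathcal B$ is now orthogonal either to no vector of $\mathcal A$, or to at least $2^E$ of them.

Pad with zeros and cut the vectors into $d$ blocks of $\ell=\lceil\frac{c-1}2\log\log\nu\rceil$ bits. Then $d=O(\log\nu/\log\log\nu)$. Encoding blocks by indicators is a standard device for orthogonal vectors; see, e.g., Chen and Williams (2019).

Introduce an ordered pair of predictors for each $(j,u)\in\{1,\dots,d\}\times\{0,1\}^\ell$. Then $p=2d\,2^\ell\le(\log\nu)^c$ for large $\nu$.

- **Training points.** Each $a\in\mathcal A$ selects the $d$ pairs $(j,a_j)$, where $a_j$ is its $j$th block. Include the corresponding $2^d$ points $x^s$, with responses $\chi(s)$.
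- **Test points.** For $b\in\mathcal B$, let $z(b)$ be $(1,0)$ on the pair $(j,u)$ if $u$ is orthogonal to $b_j$, and $(0,0)$ otherwise.

Also include the all-zero and all-one vectors as training points with response zero, so that every predictor takes both values. Pad both lists with all-zero vectors, with response zero, up to
$$n=2^{d+E}\nu+\nu+2=\nu^{1+o(1)}.$$
The construction takes time $\nu^{1+o(1)}$. Since $d\log p=O(\log\nu)$, (5) gives $\lambda\ge n^{-C_0}$ for a constant $C_0$.

#### A.3.3 The posterior

A training point built from $a'$ is $(0,0)$ on one of the pairs selected by any $a\ne a'$. Lemma 2 therefore gives
$$Ky=\lambda y.$$
So the posterior mean at $z(b)$ is $h_b/(\lambda+\sigma^2)$, where $h_b=k(z(b),X)\,y$.

By Lemma 2 again, $a$ contributes to $h_b$ a number in $[\lambda_0,\lambda]$ if it is orthogonal to $b$, and zero otherwise. Thus $h_b=0$ if $b$ has no orthogonal partner. If it has one, then (5) and $E/d\to\infty$ give, for large $\nu$,
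$$h_b\ge2^E(1-\alpha)^{d+2}\lambda\ge2\lambda.$$

*Part 1.* With $\sigma=1$, each prediction is either zero or at least $n^{-C_0}$.

*Part 3.* With $\sigma^2\le n^{-C_0}$, each prediction is either zero or at least one.

*Part 2.* Replace $\nu$ of the padding points in the training set by the points $z(b)$, with response zero. Now $Ky=\lambda y+h$, where $h$ has entries $h_b$ at the new points and zero elsewhere. In particular, $h^\top y=0$. With $\sigma=1$ we have $Ay=(1+\lambda)y+h$. Applying this identity twice yields
$$y^\top A^{-1}y=\frac{\|y\|^2}{1+\lambda}+\frac{h^\top A^{-1}h}{(1+\lambda)^2}.$$
The last term is zero if there is no orthogonal pair. Otherwise it is at least $\lambda^2/(n+1)$, because $\|A\|\le n+1$. The first term can be computed to $O(\log n)$ bits, since
$$\lambda=\sum_tP(|S|=t)\sum_{u=0}^d(-1)^u\binom du\binom{p-2u}t\Big/\binom pt.$$
The quadratic form is also twice the difference between the log marginal likelihoods at $0$ and at $y$, so two likelihood evaluations determine it.

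Take an integer $C\ge2C_0+2$. In each part, an $O(n^{2-\delta})$ algorithm would decide the instance in time $O(\nu^{2-\delta/2})$, after a constant number of repetitions. This contradicts (OV). ∎

### A.4 Proof of Theorem 4

#### A.4.1 Upper bounds

I use the leave-one-out argument of Mourtada and Rosasco (2022). Let $\phi(x)=(\phi_F(x))_F$, a unit vector in $\ell^2$. For $\rho>0$ put
$$G_n=\rho I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top,\qquad\hat f(x)=\phi(x)^\top G_n^{-1}\sum_{i\le n}\phi(x_i)y_i.$$
This is the posterior mean for the prior $\mathcal{GP}(0,(\sigma^2/\rho)k)$.

Let $x_{n+1}\sim\mu$ be a test point, and write $\phi=\phi(x_{n+1})$, $G=G_{n+1}$ and $h=\phi^\top G^{-1}\phi$. By the Sherman–Morrison formula, $G_n^{-1}\phi$ equals $G^{-1}\phi$ times a scalar in $[1,1+1/\rho]$. Exchangeability and $(G^{-1})_{FF}\ge1/G_{FF}$ give
$$(n+1)\,Eh=\sum_FE\big[1-\rho(G^{-1})_{FF}\big]\le\sum_F\min\Big\{1,\frac{(n+1)\|\phi_F\|^2}\rho\Big\}\le\Big(\frac{n+1}\rho\Big)^\tau S_\tau.\tag{6}$$
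For $\tau_*<\tau<1$ we have $c(1-\tau)<1-\tau+\beta\tau$. Theorem 1 then gives $S_\tau=n^{o(1)}$.

*Bayes risk.* Take $\rho=\sigma^2$. The posterior variance at $x_{n+1}$ is $\sigma^2\phi^\top G_n^{-1}\phi\le(1+\sigma^2)h$. By (6), the risk is at most $n^{\tau-1+o(1)}$.

*Minimax risk.* A function in the unit ball has the form $v^\top\phi(\cdot)$ with $\|v\|\le1$. Let $\rho\ge1$. Given the design, the bias at $x_{n+1}$ is $-\rho\,v^\top G_n^{-1}\phi$. By exchangeability, its mean square is at most
$$\frac{4\rho^2}{n+1}\,E\,v^\top G^{-1}(G-\rho I)G^{-1}v\le\frac\rho{n+1}.$$
The variance is at most $\sigma^2\phi^\top G_n^{-1}\phi\le2\sigma^2h$. With $\rho=n^{\tau/(1+\tau)}$, (6) bounds the risk by $n^{-1/(1+\tau)+o(1)}$.

Letting $\tau$ decrease to $\tau_*$ proves part 1.

#### A.4.2 A general lower bound

Write $k\succeq k'$ if $k-k'$ is positive semidefinite. The first bound below is essentially that of Opper and Vivarelli (1999).

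**Lemma 3.** *Suppose $k\succeq\sum_{j=1}^J\psi_j\otimes\psi_j$, where the $\psi_j$ are orthogonal in $L^2(\mu)$ with squared norms at least $\lambda$. Then*
$$R_n^{\rm Bayes}\ge\frac{J\lambda}{1+n\lambda/\sigma^2},\qquad R_n^{\max}\ge\frac{e^{-2}}4\min\Big\{\lambda,\frac{J\sigma^2}n\Big\}.$$

*Proof.* Scale the $\psi_j$ down so that their squared norms equal $\lambda$.

For the first bound, write $f=\sum_jg_j\psi_j$ plus an independent GP, and reveal that GP to the estimator. The posterior variance of $g_j$ is at least $(1+\sum_i\psi_j(x_i)^2/\sigma^2)^{-1}$. Orthogonality and Jensen's inequality give the claim.

For the second, let $t^2=\min\{1/J,\sigma^2/(n\lambda)\}$. The functions $t\sum_j\pm\psi_j$ lie in the unit ball of the RKHS. Changing one sign gives a Kullback–Leibler divergence of $2nt^2\lambda/\sigma^2\le2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then says that every estimator gets at least $Je^{-2}/4$ signs wrong in expectation, for some sign vector. Each wrong sign costs at least $t^2\lambda$. ∎

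#### A.4.3 The uniform design

For a cutpoint $q\in\{1,\dots,N\}$, let $s_q(a)=1$ if $a>q$, and $s_q(a)=-1$ otherwise. The chains of length one on an axis sum to the kernel
$$k_1=\frac12+\frac1{2N}\sum_qs_q\otimes s_q.$$
Every term in (1) is positive semidefinite. If $\mathbf j$ is the indicator of a set of $d$ axes, then $\pi(\mathbf j,e)\ge(1-\alpha)Q_d\,d!/p^d$. Keeping only these terms,
$$k(x,x')\succeq(1-\alpha)\frac{Q_d\,d!}{p^d}\sum_{|S|=d}\ \prod_{i\in S}k_1(x_i,x_i').\tag{7}$$

**The case $c>1+\beta$.** Let $u=N^{-1}\sum_qs_q$. This function runs linearly from $-1$ to $1$, so it has mean zero and mean square at least $1/3$. Jensen's inequality gives $k_1\succeq\frac12u\otimes u$. The functions $\prod_{i\in S}u(x_i)$ are orthogonal, so (7) lets us apply Lemma 3 with
$$J=\binom pd,\qquad\lambda=(1-\alpha)\frac{Q_d\,d!}{(6p)^d}.$$
For $d=\lfloor t\log n/\log\log n\rfloor$, Stirling's formula gives
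$$J=n^{(c-1)t+o(1)},\qquad\lambda=n^{-(\beta+c-1)t+o(1)}.$$
The choice $t=1/(\beta+c-1)$ yields $R_n^{\rm Bayes}\ge n^{-(1-\tau_*)-o(1)}$. The choice $t=1/(\beta+2c-2)$ yields $R_n^{\max}\ge n^{-1/(1+\tau_*)-o(1)}$.

**The case $c\le1+\beta$.** For $1\le j<N$, let $\psi_j(a)=\sin(\pi j(a-1)/N)$. These functions are orthogonal, have mean square at least $1/4$, and vanish at both end cells.

Their increment vectors $\Delta^j_q=\psi_j(q+1)-\psi_j(q)$ are orthogonal in $\mathbb R^N$. They satisfy
$$\|\Delta^j\|^2\le\frac{\pi^2j^2}{2N},\qquad\sum_q\Delta_q^js_q=2\psi_j.$$
Bessel's inequality gives
$$k_1\succeq\sum_j\frac4{\pi^2j^2}\,\psi_j\otimes\psi_j.$$
Use (7) with $d=1$ and keep only the first axis. Lemma 3 then applies for every $J<N$, with
$$\lambda=\frac{\alpha(1-\alpha)}{\pi^2pJ^2}.$$
Since $p=n^{o(1)}$, the choice $J=\lfloor n^{1/2}\rfloor$ gives $R_n^{\rm Bayes}\ge n^{-1/2-o(1)}$. The choice $J=\lfloor n^{1/3}\rfloor$ gives $R_n^{\max}\ge n^{-2/3-o(1)}$. This proves part 2. ∎
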